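# Horizon-independent convergence of randomized Quasi-Monte Carlo methods for mixed-integer two-stage stochastic programs with resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage programs whose mixed-integer second stage has $T$ periods of bounded size and decouples at random times, called resets, whose gaps have exponential tails. We measure the error of $n$ scenarios per period, uniformly in the first-stage decision. For normal inputs of ARMA type, an explicit randomized Quasi-Monte Carlo method has error $O(n^{-1/2}e^{-c\sqrt{\log n}})$ with constants independent of $T$. If only integer variables couple the periods and the continuous variables have deterministic prices, a model-dependent method achieves $O(n^{-1/2-\gamma})$ with $\gamma>0$, again independently of $T$. If either condition is dropped, there are models for which the first rate is optimal among all scenario methods, up to the value of $c$.

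## Introduction

- Monte Carlo (MC) approximations of mixed-integer two-stage programs converge at the rate $n^{-1/2}$ (Eichhorn-Römisch 07). Every scenario adds a copy of the integer variables, so faster rates matter. In planning models the dimension $d$ is proportional to the horizon $T$.

- The known improvements deteriorate with $d$. For discontinuous integrands, the exponent that He-Wang 15 prove for randomized Quasi-Monte Carlo (RQMC) methods tends to $\frac12$ in general. Bounds from discrepancy theory contain factors exponential in $d$ (Aistleitner-Bilyk-Nikolov 18, Bansal-Jiang 25, Ezeunala-Jha-Jiang 26). Dimension-independent bounds such as those of Sloan-Woźniakowski 98 and Ouyang-Dick-Ye 26 require smoothness.

- The closest work is Leövey-Römisch 18, 21. Under a geometric condition, they bound the quadrature error by $Cn^{-1+\delta}+O(\sqrt\varepsilon)$ if the effective dimension $d_S(\varepsilon)$ is at most two. The second term does not decrease with $n$. The hypothesis on $d_S$ is checked numerically for an electricity model, using principal component analysis (PCA).

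- We ask **whether scenarios can beat the MC rate with constants independent of the horizon**, and answer this for models with resets. These include electricity models with start-up costs, ramping and minimum up/down times. No geometric condition or bound on the effective dimension is assumed.

- For normal inputs of ARMA type and the Cholesky factorization, the ANOVA variances decay exponentially in the order (Theorem 1). An explicit RQMC method has the horizon-independent rate $n^{-1/2}e^{-c\sqrt{\log n}}$ (Theorem 2).

- With integer coupling and deterministic prices of the continuous variables, a model-dependent method gains a power of $n$. This holds for geometrically mixing inputs with exponential tails, and the rate approaches $n^{-1}$ when resets are frequent (Theorem 3).

- Neither of these two structural conditions can be dropped, whatever scenarios and weights are used (Theorem 4). With PCA and coordinatewise randomization, even a newsvendor model admits no horizon-independent improvement of the MC rate (Theorem 5).

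## Multi-period mixed-integer two-stage stochastic programs

Let $\xi=(\xi_1,\dots,\xi_T)$, $\xi_t\in\mathbb R^s$, have distribution $P$ on $\mathbb R^d$, $d=sT$. We consider

$$\inf\Big\{\langle q_0,x\rangle+\int\Phi(x,\xi)P(d\xi):x=(x_1,\dots,x_T)\in X\Big\},$$

$$\Phi(x,\xi)=\inf\Big\{\sum_{t=1}^T\langle q_t(\xi_t),y_t\rangle:\ W_ty_t+U_ty_{t-1}\le h_t(\xi_t)-V_tx_t,\ \ y_t\in\mathbb R^{m_1}\times Z_t\Big\}.$$

Here $X\subset\mathbb R^{mT}$ is nonempty and compact, $Z_t$ is a finite set of integer vectors, the matrices have $r$ rows, and $U_1=U_{T+1}=0$. The set $X$ may couple all periods.

The error of a finitely supported measure $Q$ is

$$\operatorname{err}(Q)=\frac1T\sup_{x\in X}\Big|\int\Phi(x,\xi)\,(Q-P)(d\xi)\Big|.$$

Replacing $P$ by $Q$ changes the optimal value by at most $\operatorname{err}(Q)$ per period. A solution of the approximate program loses at most $2\operatorname{err}(Q)$ per period. Conversely, $\operatorname{err}(Q)$ is the worst error per period of the optimal value over all feasible sets contained in $X$. We write $Q_n$ for the empirical measure of $n$ random scenarios, each with distribution $P$.

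**Assumptions:** There are constants $K\ge1$ and $\kappa>0$ with the following properties.

**(A1)** We have $s,m,m_1,r,|Z_t|\le K$. The columns of $W_t$ belonging to continuous variables are linearly independent (sign constraints ensure this). The functions $q_t,h_t$ are affine on each member of a partition of $\mathbb R^s$ into at most $K$ convex Borel sets.

**(A2)** There are convex Borel sets $E_t\subset\mathbb R^{2s}$, $1\le t<T$, and $t$ is called a *reset* if $(\xi_t,\xi_{t+1})\in E_t$. For all $x\in X$ and $\xi\in\mathbb R^d$, the second stage has an optimal solution with $U_{t+1}y_t=0$ at every reset and $|\langle q_t(\xi_t),y_t\rangle|\le K(1+|\xi_t|^2)$ for every $t$.

**(A3)** Any $L$ consecutive indices in $\{1,\dots,T-1\}$ contain no reset with probability at most $Ke^{-\kappa L}$.

**(A4)** We have $\mathbb E e^{|\xi_t|/K}\le K$. The conditional distribution of $(\xi_{t+l},\dots,\xi_T)$ given $\xi_1,\dots,\xi_t$ has expected total variation distance at most $Ke^{-l/K}$ from the unconditional one.

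For normal inputs we use the following condition. Means are absorbed into the data.

**(G)** $P=N(0,\Sigma)$ with $\Sigma\succeq K^{-1}\mathrm{Id}$, and the lower triangular Cholesky factor $A$ of $\Sigma$ satisfies $|A_{ij}|\le Ke^{-(i-j)/K}$.

Stationary, causal and invertible ARMA processes with nondegenerate normal innovations satisfy (G) uniformly in $T$. Indeed, their spectral density is bounded below. Moreover, $|A_{ij}|$ is at most the $L_2$ norm of the forecast of coordinate $i$ from the period of coordinate $j$, which decays geometrically.

Below, $C,c>0$ denote constants depending only on $K$, $\kappa$ and, where it occurs, $\delta$. **They never depend on $T$.** The symbol $\lesssim$ means inequality up to a factor $C(\log n)^C$.

**Proposition 1:** (G) implies (A4) with a larger $K$. If every $E_t$ contains a ball of radius $1/K$ with centre of norm at most $K$, then (G) also implies (A3), with constants depending only on $K$ and $s$.

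*Proof.* The row and column sums of $|A_{ij}|$ are bounded. Hence $\Sigma\preceq C\,\mathrm{Id}$, which gives the moment bound.

Write $(\xi_{t+l},\dots,\xi_T)=v+\zeta$, where $v$ is the conditional mean given $\xi_1,\dots,\xi_t$. Then $\mathbb E|v|^2\le Ce^{-cl}$. The covariance of $\zeta$ is a Schur complement in a principal submatrix of $\Sigma$, so it is $\succeq K^{-1}\mathrm{Id}$. The shifts of $\zeta$ by $v$ and $v'$ therefore have total variation distance at most $\sqrt K|v-v'|$. This proves (A4).

For (A3), write $\xi=\zeta+K^{-1/2}\eta$ with independent centred normal vectors, $\eta$ being standard. Among the pairs $(\xi_t,\xi_{t+1})$ in question, choose $N=\lceil L/2\rceil$ disjoint ones. With probability at least $1-e^{-N}$, the squared norm of $\zeta$ on these pairs is at most $CN$. Then it is at most $2C$ on half of them. Given $\zeta$, each of the latter yields a reset independently with probability at least $c$. ∎

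**Example:** (electricity production)

The first stage fixes bounded hourly base load outputs of at least $\underline x$. The remaining load is covered by cycling units, by limited purchases at stochastic prices, and by unlimited purchases at a fixed positive price. Surplus is allowed. Each unit has:

- output limits and minimum up/down times;
- a ramping limit $\Delta>0$, not below its minimal output;
- nonnegative start-up and variable costs, and a positive no-load cost.

Group $H$ hours into one period. The term $U_{t+1}y_t$ involves only the states and outputs of the units in the last $H_0$ hours of period $t$, where $H_0$ depends on the minimum times. Let $E_t$ be the event that the load is at most $\underline x$ throughout periods $t$ and $t+1$. On this event, outputs in these periods can be reduced without violating load covering.

Suppose that a unit is on in one of those $H_0$ hours. If its run lies within the two periods, deleting the run lowers the cost. Otherwise the run contains at least $H-H_0$ consecutive hours of the two periods. Switch the unit off in their middle third $M$, and replace its output $p_h$ by $\min\{p_h,\Delta\operatorname{dist}(h,M)\}$. If $H$ is large in terms of the unit data, this is feasible and saves more than one start-up costs.

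Thus (A1) and (A2) hold. For a load-price process with bounded means whose centred version satisfies (G), Proposition 1 gives (A3) and (A4).

## Decomposition into cycles

We split the horizon at the resets, in the spirit of the regeneration arguments of Wagner-Whitin 58. The times $0$ and $T$ count as resets. For $I=\{a+1,\dots,b\}$ of length $L=b-a$, let $R_I$ be the event that $a$ and $b$ are consecutive resets. It depends only on $\xi_I=(\xi_a,\dots,\xi_{b+1})$, where indices outside $\{1,\dots,T\}$ are omitted.

The *cycle problem* is the second stage restricted to $I$, with the term $U_{a+1}y_a$ deleted and the constraint $U_{b+1}y_b=0$ added. A basic solution is specified by the integer variables and a basis of the remaining linear program. Let $\Phi_I(x,\xi)$ be the least cost of a feasible basic solution, and put

$$S_I(x,\tau)=\{\xi\in R_I:\Phi_I(x,\xi)\le\tau\}\quad(\tau\le\infty),\qquad G_I=K\sum_{t\in I}(1+|\xi_t|^2).$$

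Finally, let $\ell=\lceil\max\{4/\kappa,K\}\log n\rceil$ and $\tau_n=\log^4n$.

**Proposition 2:** Assume (A1)–(A3).

(a) $\Phi=\sum_I\mathbf 1_{R_I}\Phi_I$. Moreover, $|\Phi_I|\le G_I$ on $R_I$, and $P(R_I)\le Ce^{-\kappa L}$.

(b) Along any line, the indicator of $S_I(x,\tau)$ is constant between at most $C^L$ break points.

(c) Let $n\ge C$ and $L\le\ell$. There are at most $\exp(C\log^3n)$ pairs $(S',B)$ with the following properties. Each $S'$ has the form $S_I(x',\tau')$. Each $B$ is determined by $\xi_I$ and has $P(B)\le1/n$. Every $S_I(x,\tau)$ with $x\in X$ and $|\tau|\le\tau_n$ or $\tau=\infty$ agrees with $S'$ outside $B$ for one of the pairs.

*Proof.* (a) The solution in (A2) restricts to feasible solutions of the cycle problems. Conversely, feasible solutions of the cycle problems can be concatenated. So each restriction is optimal for its cycle. Fixing its integer part leaves a solvable linear program of full column rank, which has an optimal basic solution. The bounds follow from (A2) and (A3).

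(b) For every basic solution, consider its slacks and its cost minus $\tau$. We call these $M\le C^L$ functions *tests*. On $R_I$, their signs determine membership in $S_I(x,\tau)$. Any line splits into at most $CL$ intervals on which $\mathbf 1_{R_I}$ is constant and the data of the cycle are affine. On these intervals all tests are polynomials of degree at most two.

(c) We use the sampling argument of Clarkson 87. For fixed $\xi$, the tests are affine in $w=(x_{a+1},\dots,x_b,\tau)\in\mathbb R^p$, $p=mL+1$. Enclose the admissible $w$ with finite $\tau$ in a cube, and draw $n^2$ independent points from $P$. Their tests and the facets of the cube define at most $n^2M+2p$ hyperplanes.

Consider a list of $p+1$ groups of $p$ hyperplanes, each group meeting in one point. Call the set of strictly positive convex combinations of these points a *cell*. Let $B$ be the set of $\xi$ for which some test takes both a positive and a negative value at these points. For $\xi\notin B$, all tests have constant sign on the cell.

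There are at most $(n^2M+2p)^{p(p+1)}\le\exp(C\log^3n)$ lists. For a fixed list, the probability that $P(B)>1/n$ while $B$ contains no sample point is at most

$$(1-1/n)^{n^2-p(p+1)}\le e^{-n/2}.$$

Fix a sample for which this happens for no list.

Given $w$, consider the polytope in the cube on which each sampled test is $\ge0$, $=0$ or $\le0$ according to its sign at $w$. By Carathéodory's theorem, $w$ lies in a cell spanned by vertices of this polytope, with repetitions allowed. The corresponding $B$ contains no sample point, so $P(B)\le1/n$. Choose one admissible parameter in each cell obtained in this way, and add the pair $(R_I,\emptyset)$. ∎

Let $\mathcal F_I$ consist of all sets $S'$ and $B$ from (c).

**Proposition 3:** Assume (A1)–(A4) and $n\ge C$. Then

$$\mathbb E\operatorname{err}(Q_n)\lesssim\frac1n+\max_{|I|\le\ell}\ \mathbb E\max_{S\in\mathcal F_I}|Q_n(S)-P(S)|.$$

*Proof.* There are at most $T$ intervals of each length, and $\mathbb E\,G_I\mathbf 1_{R_I}\le CLe^{-\kappa L/2}$. Since $\mathbb EQ_n=P$, the cycles longer than $\ell$ contribute at most $C/n$.

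For $L\le\ell$, the event $G_I>\tau_n$ requires $|\xi_t|\ge c\log^{3/2}n$ for some $t\in I$. By (A4), truncating $\Phi_I$ at $\pm\tau_n$ costs another $C/n$. The truncated function $\mathbf 1_{R_I}\Phi_I$ equals

$$\tau_n\mathbf 1_{R_I}-\int_{-\tau_n}^{\tau_n}\mathbf 1_{S_I(x,\tau)}\,d\tau .$$

By Proposition 2(c), the error for each set appearing here is at most $|Q_n(S')-P(S')|+|Q_n(B)-P(B)|+2/n$. ∎

Since $\mathbb E\operatorname{err}(Q_n)\le C$ always holds, we may assume that $n$ is large when proving upper bounds.

## ANOVA terms and effective dimension

Assume (G) and write $\xi=Az$ with $z$ standard normal. In this section and the next, functions of $\xi$ are regarded as functions of $z$, and $\|\cdot\|$ is the $L_2$ norm.

Let $\mathbb E_i$ denote integration over $z_i$, and let $\Delta_i=\mathrm{Id}-\mathbb E_i$. The ANOVA terms of $f$ are $f_u=\prod_{i\in u}\Delta_i\prod_{i\notin u}\mathbb E_i\,f$. The effective superposition dimension $d_S(\varepsilon)$ is the least $l\ge1$ with $\sum_{|u|>l}\|f_u\|^2\le\varepsilon\operatorname{Var}f$.

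**Theorem 1:** Assume (A1)–(A3) and (G). For every $x\in X$, the function $f(z)=\Phi(x,Az)$ satisfies

$$\sum_{|u|>l}\|f_u\|^2\le CTe^{-cl}\qquad(l\ge1).$$

In particular, if $\operatorname{Var}f\ge\sigma_0^2T$, then $d_S(\varepsilon)\le C\log\big(2+1/(\varepsilon\sigma_0^2)\big)$.

*Proof.* Let $\operatorname{dist}(i,I)$ be the distance from the period of coordinate $i$ to $I$. We claim that every $S=S_I(x,\tau)$ satisfies

$$\|\Delta_i\mathbf 1_S\|^2\le C^Le^{-c\operatorname{dist}(i,I)}.\tag{1}$$

The left side vanishes for periods after $b+1$, and the claim is trivial for periods $a,\dots,b+1$. Let $i$ belong to period $a-l$, $l\ge1$. Replacing $z_i$ by an independent copy $z_i'$ shifts $\xi_I$ by $v(z_i'-z_i)$, where $|v|\le Ce^{-cl}$.

Condition on $z_i'$ and on all coordinates before period $a$. Then $\xi_I$ is normal with covariance $\succeq K^{-1}\mathrm{Id}$. Standardize it, and condition also on its components orthogonal to the shift. The indicator can change only if one standard normal variable lies within $\sqrt K|v||z_i'-z_i|$ of one of $C^L$ break points. This proves (1).

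The function $F_I=\mathbf 1_{R_I}\Phi_I$ has the representation

$$F_I=\int_0^\infty(\mathbf 1_{R_I}-\mathbf 1_{S_I(x,\tau)})\,d\tau-\int_{-\infty}^0\mathbf 1_{S_I(x,\tau)}\,d\tau.$$

The integrands have norm at most $P(G_I\ge|\tau|)^{1/2}\le CL^2\tau^{-2}$. Integrating the minimum of this bound and the bound from (1) gives $\|\Delta_iF_I\|\le C^Le^{-c\operatorname{dist}(i,I)}$. Hölder's inequality gives $\|F_I\|\le Ce^{-cL}$.

A weighted geometric mean shows that

$$\min\{Ce^{-cL},\,C^Le^{-cl}\}\le C'e^{-c'(L+l)}.\tag{2}$$

Since the $\Delta_i$ are commuting orthogonal projections, we obtain

$$\|\Delta_i\Delta_jf\|\le C\sum_Ie^{-c(|I|+\operatorname{dist}(i,I)+\operatorname{dist}(j,I))}\le Ce^{-c|i-j|}.$$

Now $\|\Delta_i\Delta_jf\|^2=\sum_{u\ni i,j}\|f_u\|^2$, and every $u$ with $|u|>l$ contains a pair with $|i-j|\ge l$. Summing over these pairs finishes the proof. ∎

## Sliding arrays: RQMC convergence and error analysis

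The proof of Theorem 1 shows that the important groups of variables are consecutive. We therefore use randomized orthogonal arrays (Owen 92) that stratify every window of consecutive coordinates. Such projections are also emphasized in L'Ecuyer-Lemieux 00.

Let $n=2^\nu\ge16$, $D=\lfloor\sqrt\nu/2\rfloor$ and $N=2^{D^2}\le n^{1/4}$. Divide $\mathbb R$ into $2^D$ intervals of equal standard normal probability. Label them by the elements of the field $\mathbb F$ of order $2^D$.

**Step 1:** For $i=1,\dots,d$, choose $g_i\in\mathbb F^D$ uniformly outside the span of its at most $D-1$ immediate predecessors. Choose independent uniform shifts $\sigma_i\in\mathbb F$.

**Step 2:** For all $\alpha\in\mathbb F^D$ and all $i$, draw $z_i^\alpha$ independently from the standard normal distribution conditioned on the interval with label $\langle\alpha,g_i\rangle+\sigma_i$.

**Step 3:** Take $n/N$ independent copies of this array, and use the scenarios $Az^\alpha$.

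Each scenario has distribution $P$. The method uses no information about the optimization model.

**Theorem 2:** Assume (A1)–(A3) and (G). For all $T$ and all $n=2^\nu\ge16$, these scenarios satisfy

$$\mathbb E\operatorname{err}(Q_n)\le C\,n^{-1/2}e^{-c\sqrt{\log n}}.$$

*Proof.* Let $\mathcal W$ be a window of at most $D$ consecutive coordinates. For $f\in L_2$, let $f_{\mathcal W}$ be its conditional expectation given the labels in $\mathcal W$, and let $\bar f$ be that given all labels. Expand $\bar f$ in the additive characters of $\mathbb F^d$, with coefficients $\hat f(k)$. The random shifts make the contributions of distinct characters orthogonal. Hence

$$\operatorname{Var}\Big(\frac1N\sum_\alpha f(z^\alpha)\Big)=\frac{\|f-\bar f\|^2}{N}+\sum_{k\ne0}|\hat f(k)|^2\Pr\Big(\sum_ik_ig_i=0\Big).$$

The probability vanishes if $k$ is supported in $\mathcal W$. It is always at most $2/N$, because the last $g_i$ with $k_i\ne0$ is conditionally uniform on at least $N/2$ vectors. So the variance is at most $2\|f-f_{\mathcal W}\|^2/N$.

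Let $f$ be the indicator of $S_I(x,\tau)$. Let $\mathcal W$ consist of the $D$ coordinates ending with the last coordinate of $\xi_I$, or of all coordinates up to that one if there are fewer. We apply the Efron–Stein inequality conditionally on the labels in $\mathcal W$.

By Proposition 2(b), resampling a coordinate of $\mathcal W$ within its interval changes $f$ with probability at most $C^L2^{-D}$. By (1), the earlier coordinates contribute at most $C^Le^{-cD}$ in total. Later coordinates do not affect $f$. Together with (2), this gives

$$\|f-f_{\mathcal W}\|^2\le\min\{P(R_I),\,C^Le^{-cD}\}\le Ce^{-c'D}.$$

For the sets $B\in\mathcal F_I$, the same quantity is at most $1/n$. Bernstein's inequality for the $n/N$ independent arrays and a union bound now yield

$$\mathbb E\max_{S\in\mathcal F_I}|Q_n(S)-P(S)|\lesssim n^{-1/2}e^{-cD}+N/n .$$

Apply Proposition 3, and absorb the logarithms by decreasing $c$. ∎

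## Power rates under integer coupling

**Assumption:**

**(A5)** The columns of $U_t$ belonging to continuous variables vanish, and the prices of the continuous variables do not depend on $\xi$.

Right-hand sides and prices of integer variables may still be random. The electricity example satisfies (A5) if the cycling units have no ramping limits and purchases at stochastic prices are made in integer lots. Put $k_0=(r+2)2^r\max_t|Z_t|^2$.

**Theorem 3:** Assume (A1)–(A5) and let $0<\delta<\frac12$. For all $T$ and $n\ge2$ there are $n$ random scenarios, depending on the model and each with distribution $P$, such that

$$\mathbb E\operatorname{err}(Q_n)\le C(\log n)^C\,n^{-\frac12-\gamma},\qquad\gamma=\Big(\frac12-\delta\Big)\frac{\kappa}{\kappa+2k_0\log(4/\delta)}.$$

If $\kappa\ge(k_0/\delta)\log(4/\delta)$, the error is at most $Cn^{-1+2\delta}$.

Cycles of length comparable to $\log n$ must be handled, so a factor $(\log n)^L$ is not affordable. We first represent the level sets at cost $C^Ln^\delta$. The tool is the multidimensional divide-and-conquer recursion of Bentley 80 and Monier 80.

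**Proposition 4:** Assume (A1), (A2) and (A5), and put $\Lambda_L=2n^\delta(4/\delta)^{k_0L}$. There is a Borel function $\phi_I$ of $\xi_I$ with values in a Euclidean unit ball such that every $S=S_I(x,\tau)$ has a representation

$$\mathbf 1_S=\langle w,\phi_I\rangle+\mathbf 1_{S^\circ}\tag{3}$$

with $|w|\le\Lambda_L$ and $P(S^\circ)\le\Lambda_L/n$.

*Proof.* Given functions $u_1,\dots,u_M$ of $\xi_I$, call a set an *orthant* if it is defined by requiring each $u_i$ to lie in an open or closed lower half-line. Let $P(\Omega)\le2^j/n$ and $\Gamma=\binom{j+M}{M}$. We claim that there is a finite family of subsets of $\Omega$ with two properties:

- every point lies in at most $\Gamma$ members;
- the intersection of any orthant with $\Omega$ is a disjoint union of at most $\Gamma$ members and a remainder of probability at most $\Gamma/n$.

For $j=0$ take the empty family, and for $M=0$ take $\{\Omega\}$. Otherwise compare $u_M$ with one of its medians on $\Omega$, obtaining sets $\Omega_<$, $\Omega_\le$ and $\Omega_>$. Combine the families for

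$$(\Omega_<,\,j-1,\,M),\qquad(\Omega_>,\,j-1,\,M),\qquad(\Omega_\le,\,j,\,M-1).$$

If the last half-line omits the median, the orthant meets $\Omega$ only in $\Omega_<$. Otherwise the last condition is automatic on $\Omega_\le$, and we use the second and third families. Pascal's rule proves the claim.

By (A5), the cycle problem can be solved by dynamic programming over the integer vectors. In each period, run through the pairs of a reachable previous integer vector and a current one, and through the at most $2^r$ bases. Test the $r$ slacks. If the basic solution is feasible, compare the accumulated cost with the best one found for the current integer vector. At the end, compare the costs of the admissible final vectors with $\tau$.

This is a binary decision tree of depth at most $M=k_0L$. Given the previous outcomes, every comparison has the form

$$u(\xi_I)\le v(x,\tau),$$

because the continuous variables have deterministic prices. Thus $S$ is the intersection of $R_I$ with a disjoint union of orthants, one for each accepting leaf. The functions $u_i$ of a leaf do not depend on $(x,\tau)$.

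Apply the claim to each of the at most $2^M$ leaves, with $\Omega=R_I$ and $j=\lceil\log_2n\rceil$. Let $\phi_I$ list the indicators of all resulting sets, divided by $\sqrt{2^M\Gamma}$. Then (3) holds with $|w|\le2^M\Gamma$ and $P(S^\circ)\le2^M\Gamma/n$.

Finally, the binomial theorem gives $\Gamma\,2^{-\delta j}(1-2^{-\delta})^M\le1$. Since $1-2^{-\delta}\ge\delta/2$, we obtain $2^M\Gamma\le\Lambda_L$. ∎

It remains to balance all $\phi_I$ without a loss in $T$. We use the Gram–Schmidt walk (Bansal-Dadush-Garg-Lovett 17, Theorem 1.3). For vectors $v_i$ of Euclidean norm at most one, it produces random signs $\epsilon_i$ with

$$\mathbb E\exp\Big\langle\theta,\sum_i\epsilon_iv_i\Big\rangle\le e^{20|\theta|^2}\quad\text{for all }\theta.\tag{4}$$

After multiplication by one independent fair sign, each $\epsilon_i$ is fair and (4) remains valid.

Several ingredients of the next construction are known. Repeated halving is used in Dwivedi-Mackey 24 and Bansal-Jiang 25, and appended unit vectors in Harshaw-Sävje-Spielman-Zhang 24. Paths are advanced jointly in L'Ecuyer-Lécot-Tuffin 08 and Lacoste-Julien-Lindsten-Bach 15. Here we balance, in each period, the forecasts of all nearby cycles.

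**Proposition 5:** Assume (A4), and let $\phi_I$, $|I|\le\ell$, be Borel functions of $\xi_I$ with values in Euclidean unit balls. There are $n$ random scenarios, each with distribution $P$, with the following property. For each $I$ and each family of at most $\exp(C\log^3n)$ sets determined by $\xi_I$ that satisfy (3) with $|w|\le\Lambda$ and $P(S^\circ)\le\sigma^2$,

$$\mathbb E\max_S|Q_n(S)-P(S)|\lesssim\frac\sigma{\sqrt n}+\frac{1+\Lambda}n .$$

*Proof.* Call $I=\{a+1,\dots,b\}$ *active* at $t$ if $t_0<t\le t_1$, where $t_0=\max\{a-\ell,0\}$ and $t_1=\min\{b+1,T\}$. At most $J=3\ell^2$ intervals are active at any time. Therefore

$$\Psi_t=J^{-1/2}\big(\mathbb E[\phi_I\mid\xi_1,\dots,\xi_t]\big)_{I\text{ active at }t}$$

has norm at most one.

Given $n$ paths up to period $t-1$, draw $2^\nu$ independent extensions of each from the conditional distribution of $\xi_t$, where $\nu=\lceil\log_2n\rceil$. Then perform $\nu$ rounds. In each round, pair the surviving extensions of each path. To the $i$th pair $(\omega_i,\omega_i')$ assign

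$$v_i=2^{-1/2}\Big(\mathbf e_i,\ \tfrac12\big(\Psi_t(\omega_i)-\Psi_t(\omega_i')\big)\Big),$$

where $\mathbf e_i$ is the $i$th unit vector. Apply (4) to the pairs of all paths together. Keep $\omega_i$ if $\epsilon_i=1$, and $\omega_i'$ otherwise.

Since the signs are conditionally fair, the average of any bounded function over the survivors of one path is a martingale. So the last survivor has the correct conditional distribution, and each completed path has distribution $P$.

Fix $I$ and the family. Let $p_t$ and $p_t^\circ$ be the conditional probabilities of $S$ and $S^\circ$ given $\xi_1,\dots,\xi_t$. Let $Q_{t,j}$ be the empirical measure in period $t$ when $2^j$ extensions per path survive. Put

$$\mu=\max_{t_0<t\le t_1,\ 0\le j\le\nu}\ \mathbb E\max_SQ_{t,j}\,p_t^\circ .$$

For these $(t,j)$, the difference $Q_{t,j}p_t-P(S)$ telescopes into $O(\ell\nu)$ terms of three kinds.

(i) The initial term is $Q_np_{t_0}-P(S)$. By (A4), its maximal modulus has expectation at most $K/n$.

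(ii) Drawing the extensions adds an average of at least $n^2$ bounded, conditionally independent, centred variables. By Hoeffding's inequality, its expected maximal modulus is $\lesssim1/n$.

(iii) A round adds

$$Q_{t,j-1}p_t-Q_{t,j}p_t=\frac1{n2^j}\Big\langle\theta,\sum_i\epsilon_iv_i\Big\rangle,\qquad\theta=\sqrt2\Big(\big(p_t^\circ(\omega_i)-p_t^\circ(\omega_i')\big)_i,\ 2\sqrt J\,w\Big),$$

with $w$ placed in the block belonging to $I$. Since $0\le p_t^\circ\le1$, we have $|\theta|^2\le2n2^jQ_{t,j}p_t^\circ+8J\Lambda^2$. By (4), a union bound and Jensen's inequality, the expected maximal modulus is $\lesssim\sqrt{\mu/n}+\Lambda/n$.

Consequently, for all these $(t,j)$,

$$\mathbb E\max_S|Q_{t,j}p_t-P(S)|\lesssim\sqrt{\mu/n}+(1+\Lambda)/n.\tag{5}$$

The estimate also applies to the sets $S^\circ$ themselves, with $w=0$ and the same $\mu$. This gives $\mu\lesssim\sigma^2+\sqrt{\mu/n}+1/n$, and hence $\mu\lesssim\sigma^2+1/n$. Insert this into (5) with $t=t_1$ and $j=0$. ∎

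*Proof of Theorem 3.* Use Proposition 5 with the functions from Proposition 4. For the sets $B\in\mathcal F_I$, the choice $w=0$ gives an error $\lesssim1/n$. For the sets $S'\in\mathcal F_I$ we may use either Proposition 4, or $w=0$ and $\sigma^2=P(R_I)$. Hence

$$\mathbb E\max_{S\in\mathcal F_I}|Q_n(S)-P(S)|\lesssim\frac1n+\min\big\{n^{-1+\delta}(4/\delta)^{k_0L},\ n^{-1/2}e^{-\kappa L/2}\big\}.$$

The geometric mean with weight $\kappa/(\kappa+2k_0\log(4/\delta))$ on the first entry equals $n^{-1/2-\gamma}$ for every $L$. Proposition 3 gives the first assertion. Under the additional condition on $\kappa$, we have $\gamma\ge(\frac12-\delta)/(1+2\delta)>\frac12-2\delta$. ∎

## Lower bounds for arbitrary scenarios

**Theorem 4:** For every $\kappa>0$ there are three models, defined for all $T$, with independent standard normal $\xi_t\in\mathbb R^2$. They satisfy (A1)–(A4) and (G) with this $\kappa$ and an absolute constant $K$. For $n\ge2$, $T\ge C\log n$, and every $Q$ with at most $n$ atoms and arbitrary real weights, the following holds.

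(a) The first model has integer coupling and random prices, and $\operatorname{err}(Q)\ge c\,n^{-1/2}e^{-C\sqrt{\log n}}$.

(b) The second has continuous coupling and deterministic prices, and the same bound holds.

(c) The third satisfies (A5), and $\operatorname{err}(Q)\ge c\,(\log n)^{-2}\,n^{-\frac12-\kappa/\log2}$.

Thus Theorem 2 is optimal in its class up to the constant in the exponent, and neither half of (A5) can be dropped from Theorem 3. For fixed period size, the gain $\gamma$ has the correct order $\kappa$ as $\kappa\to0$.

*Proof.* We use a rank argument of a familiar type (Alon 09, Vybíral 20). If $G\succeq\lambda\,\mathrm{Id}$ has order $2N$ and $G'$ has rank at most $N$, then

$$\max_{i,j}|G_{ij}-G'_{ij}|\ge\frac{\lambda}{2\sqrt N}.\tag{6}$$

Indeed, testing on $N$ orthonormal vectors in the kernel of $G'$ shows that $G-G'$ has squared Frobenius norm at least $N\lambda^2$.

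Let $o_t$ be the indicator that $\xi_{t,2}$ lies below its $e^{-\kappa}$-quantile. The event $o_t=0$ is an outage, and it will force a reset. In (a) and (b) put $\vartheta_t=\min\{1,\max\{0,\xi_{t,1}\}\}$. Its distribution dominates $\frac15$ times the uniform distribution on $[0,1]$. In (c) put $\vartheta_t=\mathbf 1\{\xi_{t,1}>0\}$.

In each model we restrict $x$ so that $\Phi$ is a sum of costs of blocks of equal length $L'$. Each block is controlled by its own first-stage variables, and its cost can be made identically zero. The leftover periods are given cost zero.

For each block take the supremum of the absolute integration error of its cost, and let $\eta$ be the smallest of these suprema. For at least half of the blocks, the supremum is approached with the same sign. Setting the other costs to zero gives

$$\operatorname{err}(Q)\ge\eta/(4L').\tag{7}$$

Fix a block with supremum $\eta$, and let $O$ be the product of its $o_t$.

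**(a)** Let $x_t=(\alpha_t,\alpha_t',\beta_t,b_t)\in[0,1]^4$. The second stage has $u_t\in\{0,1\}$ and $p_t,p_t',v_t\ge0$. With $u_0=0$, the constraints are

$$u_t\le o_t,\quad|u_t-u_{t-1}|\le b_t,\quad p_t\le\min\{\alpha_t,u_t\},\quad p_t'\le\min\{\alpha_t',u_t\},\quad v_t\ge\beta_t+u_t-1.$$

The cost in period $t$ is $v_t-\vartheta_tp_t-(1-\vartheta_t)p_t'$. Zero is always feasible, and an outage forces $u_t=0$. So the assumptions hold.

Take blocks of length $L$, with $b_t=1$ in their first period and $b_t=0$ in their other periods. In leftover periods take $x_t=(0,0,0,1)$. Then $u$ is constant on each block, and the block cost is

$$-O\,(\zeta-\beta)_+,\qquad\zeta=\sum_t\big(\alpha_t\vartheta_t+\alpha_t'(1-\vartheta_t)\big)\in[0,L],\qquad\beta=\sum_t\beta_t\in[0,L].$$

In particular, $-O$ and $-O\zeta$ are block costs.

For $\Omega\ge1$ and $\omega\in[-\Omega,\Omega]^L$, choose $\alpha_t=\omega_t^+/\Omega$ and $\alpha_t'=\omega_t^-/\Omega$. Then $\Omega\zeta$ equals $\langle\omega,\vartheta\rangle$ plus a constant. Taylor's formula gives

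$$e^{\mathrm i\Omega\zeta}=1+\mathrm i\Omega\zeta-\Omega^2\int_0^Le^{\mathrm i\Omega\beta}(\zeta-\beta)_+\,d\beta .$$

So $Q$ integrates $Oe^{\mathrm i\langle\omega,\vartheta\rangle}$ with error at most $3L\Omega^2\eta$.

Take $L=\lceil\sqrt{\log_2n}\rceil+1$, $\Omega=2\pi2^L$, and $2n$ distinct frequencies in $2\pi\{0,\dots,2^L-1\}^L$. The matrix $(Oe^{\mathrm i\langle\omega-\omega',\vartheta\rangle})_{\omega,\omega'}$ has rank at most one for each $\xi$. Hence its $Q$-integral has rank at most $n$. Its $P$-integral is $\succeq(e^{-\kappa}/5)^L\mathrm{Id}$. Now (6) and (7) prove (a).

**(c)** In the preceding model, use the cost $v_t-p_t-p_t'$ and add the constraints $p_t\le\vartheta_t$ and $p_t'\le1-\vartheta_t$. Then (A5) holds. Since $\vartheta_t\in\{0,1\}$, the formula for the block cost is unchanged.

Take $L=\lceil\log_2(2n)\rceil$, $\Omega=\pi$, and $2n$ distinct frequencies in $\{0,\pi\}^L$. The $P$-integral of the matrix is now $e^{-\kappa L}\mathrm{Id}$. Again (6) and (7) give the claim.

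**(b)** The second stage describes a machine. It is *off* (state vector zero), *waiting*, or *loaded* with $(\alpha,\beta,b)\in[0,1]^2\times\{0,1\}$. It may always switch off at no cost, and must do so if $o_t=0$. If $o_t=1$, it may instead follow the instruction encoded in $x_t$:

- *start:* become waiting;
- *offer* $(\beta_t,b_t)$: keep the state or, if waiting, load $(\vartheta_t,\beta_t,b_t)$;
- *shift:* if loaded, move to $(2\alpha-i,\ 2\beta-j,\ b+ij\bmod2)$, choosing $i,j\in\{0,1\}$ so that the first two entries stay in $[0,1]$;
- *stop:* if loaded with $b=1$, switch off at cost $-1$.

All other moves have cost zero. The relation between old state, new state, cost, $x_t$, $\vartheta_t$ and $o_t$ is a fixed finite union of polytopes. With one binary variable per polytope it becomes a second stage of the required form, with bounded variables and deterministic prices.

A block consists of one start, $L$ offers, $L$ shifts and one stop. Giving only stop instructions makes its cost zero. For each offer, let $\beta_t$ be the midpoint of the dyadic interval with digit string $\omega_t\in\{0,1\}^L$. Let $\mathcal D_t$ contain the digit strings of the one or two closed dyadic intervals of length $2^{-L}$ that contain $\vartheta_t$. The block cost is

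$$-O+O\prod_t\mathbf 1\{\langle\omega_t,i\rangle\equiv b_t\ (\mathrm{mod}\ 2)\text{ for all }i\in\mathcal D_t\},$$

where $t$ runs over the offers. Summing over the $2^L$ choices of $(b_t)$ with signs $(-1)^{\sum b_t}$ gives

$$\chi_\omega=O\prod_t\frac1{|\mathcal D_t|}\sum_{i\in\mathcal D_t}(-1)^{\langle\omega_t,i\rangle}.$$

So $Q$ integrates each $\chi_\omega$, $\omega\in\mathbb Z_2^{L^2}$, with error at most $2^L\eta$.

The matrix $(\chi_{\omega+\omega'})$ has rank at most $2^L$ for each $\xi$. Its $P$-integral is $\succeq e^{-\kappa(2L+2)}5^{-L}\mathrm{Id}$. With $L$ as in (a) we have $2^{L^2}\ge2^{L+1}n$. We may therefore apply (6) to a principal submatrix with $N=2^Ln$. Then (7) proves (b). ∎

## The PCA factorization over long horizons

No factorization is best for all integrands (Wang-Sloan 11). The next result shows that PCA loses the horizon-independent gain in a very simple model.

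Call standard normal points $z^1,\dots,z^n$ *coordinatewise randomized* if the vectors $(z_i^1,\dots,z_i^n)$, $i=1,\dots,d$, are independent. We also allow mixtures of such schemes. This covers MC, randomly shifted lattice rules, scrambled Sobol' points and the sliding arrays above.

**Theorem 5:** Let $s=1$ and $P=N(0,\Sigma)$ with $\Sigma=(\rho^{|t-t'|})$, $0<\rho<1$. Let $X=[-1,1]^T$ and $\Phi(x,\xi)=\sum_t|\xi_t-x_t|$. Suppose that $\xi^j=Az^j$, where $A$ is the PCA factor of $\Sigma$ and the $z^j$ are coordinatewise randomized. Then

$$\mathbb E\operatorname{err}(Q_n)\ge c_*\,n^{-1/2}\qquad\text{for all }T\ge T_0(n,\rho),$$

with an absolute constant $c_*>0$.

In this model every $t$ is a reset. Theorem 2 applies, and Theorem 3 gives $O(n^{-1+\delta})$ for every $\delta>0$, uniformly in $T$.

*Proof.* By conditioning, we may disregard mixtures. We first show that all entries of $A$ are small.

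The eigenvalues of $\Sigma$ lie in $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]$. The interior rows of the tridiagonal matrix $\Sigma^{-1}$ are $(1-\rho^2)^{-1}(-\rho,1+\rho^2,-\rho)$. Hence every unit eigenvector satisfies $u_{t-1}+u_{t+1}=2u_t\cos\theta$ for some real $\theta$. It follows that $u_t=2u_{t+k}\cos k\theta-u_{t+2k}$ whenever the indices are in range, so

$$u_t^2\le5(u_{t+k}^2+u_{t+2k}^2).$$

Averaging over $\lfloor(T-1)/4\rfloor$ values of $k$ of one sign gives $\max|A_{ti}|=O(T^{-1/2})$.

Let $w(x)=1$ for $|x|\le\frac12$, $w(x)=-1$ for $\frac12<|x|\le1$, and $w(x)=0$ otherwise. Put

$$g(z)=\int|z-x|\,w(x)\,dx,\qquad Y_t=\frac1n\sum_jg(\xi_t^j)-\mathbb Eg(\xi_t).$$

Then $|Y_t|$ is at most the oscillation in $x_t$ of the error in period $t$. Therefore $\operatorname{err}(Q_n)\ge\frac1{2T}\sum_t|Y_t|$. The function $g$ is even, bounded and continuous, and $g''=2w$ has a positive standard normal mean.

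Fix $n$ and let $T\to\infty$ along any sequence of schemes and periods $t$. By Lyapunov's central limit theorem, a subsequence of $(\xi_t^j)_{j\le n}$ converges in distribution to a normal vector $Z$ with a correlation matrix $R$. It thus suffices to prove $\mathbb E|Y|\ge cn^{-1/2}$, with an absolute constant, for $Y=\frac1n\sum_j(g(Z_j)-\mathbb Eg(Z_j))$ and arbitrary $R$.

Put $v^2=n^{-2}\sum_{j,l}R_{jl}^2\ge1/n$. The Hermite expansion of $g$ has only even terms, and the term of degree two gives

$$\mathbb EY^2\ge\tfrac12\big(\mathbb Eg''(Z_1)\big)^2v^2.$$

As a function of a standard normal vector, $Y$ is even, so $\mathbb E\nabla Y=0$. Its Hessian has squared Frobenius norm

$$n^{-2}\sum_{j,l}g''(Z_j)g''(Z_l)R_{jl}^2\le4v^2.$$

Apply the dimension-free Gaussian Poincaré inequality $\|F-\mathbb EF\|_4\le C\|\nabla F\|_4$ to $F=Y$ and to $F=\nabla Y$. This gives $\|Y\|_4\le Cv$. By Hölder's inequality, $\|Y\|_1\ge\|Y\|_2^3/\|Y\|_4^2\ge cv$. ∎

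## Conclusions

- For models with resets and normal inputs satisfying (G), RQMC methods beat the MC rate independently of the horizon. The best rate for this class is $n^{-1/2}\exp(-\Theta(\sqrt{\log n}))$. In particular, a dimension-independent rate $n^{-1+\delta}$ with $\delta<\frac12$ is impossible for the class.

- Integer coupling together with deterministic prices of the continuous variables allows a power gain. With sufficiently frequent resets, the rate is close to $n^{-1}$.

- Over long horizons, the Cholesky factorization with suitable points can be superior to PCA. This does not contradict the experiments of Leövey and Römisch, which concern one fixed horizon.

- The constants may be large, and $k_0$ grows exponentially with the size of one period. Theorem 3 counts scenarios, not the work of generating them, and its construction uses exact medians and conditional expectations. The lower bounds concern the uniform error, so the optimal value of a particular instance may converge faster.
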